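# Batch Normalization Replaces the Gaussian Prior of a Normalizing Flow with a Power Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine what a normalizing flow learns when batch normalization (BN) is blind to its prior. The Gaussian log-prior sends no gradient through a final BN operation. We prove that the flow is then fitted to a different prior, which depends only on the batch size $n$ and decays like $|x|^{-n}$. Up to shift and scale, this prior gives the only stationary feature distribution, and the excess training loss is equivalent to the KL divergence from it. Keeping the Gaussian prior in the testing phase costs about $3D/(4n^2)$ nats in dimension $D$, whereas the new prior recovers the data distribution exactly. We also prove that later layers cannot change the tail exponent, and that a linear flow with BN performs independent component analysis of Gaussian scale mixtures.

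## 1 Introduction

Batch normalization (BN) [1] is a standard component of normalizing flows [2], and it is sometimes placed directly before the Gaussian prior [3]. However, BN is known to be unreliable in flows with small mini-batches [5], and to give different likelihoods in training and testing [6]. Zhou *et al.* [4] found a more basic problem. If all samples share one loss function, then its linear terms and diagonal quadratic terms send no gradient through BN. Flows were their first example of a shared loss.

The Gaussian log-prior consists entirely of such terms. In this paper, we therefore ask what the flow learns when its prior is invisible. One may expect it to learn a Gaussian anyway, because the log-determinant rewards entropy and BN fixes the variance. **We prove that this fails at every finite batch size $n$. The flow is fitted to a unique prior $\rho_n$ with tails $|x|^{-n}$.**

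We consider two cases. In the first, BN is the last layer and the prior is Gaussian. In the second, arbitrary layers and an arbitrary prior follow BN. We obtain three main conclusions (Theorems 1, 2, 3, and 5).

**1.** *In the first case, the only stationary features have independent dimensions with law $\rho_n$, up to shift and scale. For every flow, the excess loss is within constant factors of the KL divergence from this family.*

**2.** *With the Gaussian prior, an optimal flow generates the data with vanishing total variation error as $n\to\infty$ if and only if $n\gg\sqrt D$. Sampling from $\rho_n$ removes the error at every batch size.*

**3.** *In the second case, the features entering BN still have tail exponent $n$.*

Moreover, the same finite-batch effect breaks the rotational symmetry of the Gaussian prior, so that a linear flow can identify independent sources (Theorem 4).

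## 2 Related work

Dinh *et al.* [2] included BN in the Jacobian of a flow as a rescaling of each dimension, and Papamakarios *et al.* [3] used it as the last layer. Papamakarios *et al.* [7] pointed out that this Jacobian is not justified during training. Song *et al.* [6] interpreted training with BN as maximizing a pseudo-likelihood in the large-batch limit. Ghose *et al.* [8] combined BN with an entropy regularizer to obtain Gaussian codes through the maximum-entropy principle. The loss in our first case is the profile likelihood of Box and Cox [9] with a new mean and variance for each mini-batch, so its bias is of the Neyman–Scott type [10].

For $n=2$, our variational problem is the sharp logarithmic Hardy–Littlewood–Sobolev (log-HLS) inequality on the line, due to Carlen and Loss [11] and Beckner [12]. Calvez and Carrillo [13] reproved it by applying Jensen's inequality to a transport map from the explicit optimizer. We extend their argument to $n$ points, using the weights that express a regression slope as an average derivative [16]. Carlen [14] proved $L^1$ stability of the planar log-HLS inequality. Our stability proof follows the scheme of Bianchi and Egnell [15]. For linear flows, the loss is the criterion that Pham and Cardoso [17] used for nonstationary sources, and our analysis uses Pham's superadditivity principle [18].

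Unlike these studies, we identify the distribution learned at each finite batch size. To our knowledge, the corresponding sharp entropy inequality has not been studied for $n\ge3$, where we have no explicit optimizer to start from.

## 3 Effective prior of the BN operation

Let $n\ge2$ samples $\mathbf v^{(i)}\in\mathbb R^D$ be drawn independently from a density $p_{\rm data}$ with finite differential entropy $h(p_{\rm data})$. A $C^1$ diffeomorphism $f$ of $\mathbb R^D$ produces features $\mathbf x^{(i)}=f(\mathbf v^{(i)})$ with density $p$. We assume that $p$ lies in the class $\mathcal P_D$ of densities for which $\int p|\log p|$ and $\int p\log(1+\|\mathbf x\|)$ are finite. The BN operation computes

$$y_d^{(i)}=\frac{x^{(i)}_d-\mu_d}{\sigma_d},\qquad z_d^{(i)}=\gamma_dy_d^{(i)}+\beta_d, \tag{1}$$

where $\mu_d=\frac1n\sum_ix_d^{(i)}$ and $\sigma_d^2=\frac1n\sum_i(x_d^{(i)}-\mu_d)^2$. As in [4], we omit the stabilizing constant $\varepsilon$, which is discussed below. With $\mathbf Y=(y_d^{(i)})$, the expected training loss is

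$$\mathrm{Loss}=-\mathbb E\log|\det\nabla f(\mathbf v)|+\sum_d\mathbb E\log\sigma_d+\mathbb E\,G(\mathbf Y). \tag{2}$$

Here $G$ is the batch average of the negative log-prior and the negative log-determinants of all operations after standardization.

**Lemma 1** (proven in Appendix C). *We have $\mathrm{Loss}=h(p_{\rm data})-F(p)+\mathbb E\,G(\mathbf Y)$, where*

$$F(p)=h(p)-\sum_d\mathbb E\log\sigma_d. \tag{3}$$

*If $\mathbf z$ is scored by the standard Gaussian prior, then $G$ does not depend on $\mathbf Y$, and it is minimized at $|\gamma_d|=1$, $\beta_d=0$.*

Thus the loss depends on $f$ only through $p$. We call $p$ *stationary* if $p>0$ almost everywhere and the loss of $(1+t\eta)p$ has zero derivative at $t=0$ for every bounded $\eta$ with $\int\eta p=0$.

• **Case 1: BN is the last layer, and the prior is Gaussian.** We set $\gamma_d=1$ and $\beta_d=0$, so training maximizes $F$.

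**Theorem 1** (proven in Appendix D). *For each $n\ge2$ there is a positive even density $\rho_n$ on $\mathbb R$, nonincreasing in $|x|$, such that the following are equivalent for $p\in\mathcal P_D$.*

1. *$p$ is stationary.*
2. *$p$ maximizes $F$.*
3. *$p$ belongs to $\mathcal M=\{\prod_d a_d^{-1}\rho_n((x_d-b_d)/a_d): a_d>0,\ b_d\in\mathbb R\}$.*

*Moreover, $|x|^n\rho_n(x)$ has a finite positive limit as $|x|\to\infty$, and $\rho_2$ is a Cauchy density.*

In particular, Gaussian features are never stationary. For $n\ge4$, we scale $\rho_n$ to unit variance.

The next theorem covers flows that do not reach the optimum. Let $\Delta(p)=\max F-F(p)$ be the excess loss, and let $K(p)=\inf_{q\in\mathcal M}\mathrm{KL}(p\|q)$. Since $f$ is invertible, $K(p)$ is also the KL divergence between the data and the flow equipped with the prior $\rho_n$ and the best shifts and scales.

**Theorem 2** (proven in Appendix D). *There are constants $c_n,C_n>0$, depending only on $n$, such that for all $D$ and all $p\in\mathcal P_D$,*

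$$c_nK(p)\le\Delta(p)\le C_nK(p). \tag{4}$$

**Theorem 3** (proven in Appendix D). *Let $\varphi$ be the standard Gaussian density, and let $t_{n-3}$ be the Student density with $n-3$ degrees of freedom, scaled to unit variance. As $n\to\infty$,*

$$\mathrm{KL}(\rho_n\|\varphi)=\frac{3}{4n^2}+O(n^{-3}),\qquad \mathrm{KL}(\rho_n\|t_{n-3})=O(n^{-6}).$$

In the testing phase, $\mu_d$ and $\sigma_d^2$ are replaced by the population mean and variance. The flow then defines a density $p_{\rm test}$. We call a flow *optimal* if $p\in\mathcal M$. Such a flow exists whenever the data are a diffeomorphic image of a Gaussian, because a monotone diffeomorphism carries $\varphi$ to $\rho_n$.

**Corollary 1** (proven in Appendix D). *Every optimal flow satisfies the following, whatever the data.*

1. *For $n\le3$, the population variances are infinite, and any finite substitutes give $\mathrm{KL}(p_{\rm data}\|p_{\rm test})=\infty$. For $n\ge4$, this divergence equals $D\cdot\mathrm{KL}(\rho_n\|\varphi)>0$.*
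2. *If $n\to\infty$ and $D/n^2\to\theta\in[0,\infty]$, then $\mathrm{TV}(p_{\rm data},p_{\rm test})\to2\Phi(\sqrt{3\theta/8})-1$, where $\Phi$ is the Gaussian distribution function.*
3. *Testing with the prior $t_{n-3}$ gives KL divergence $O(D/n^6)$. Testing with $\rho_n$ and matching shifts and scales gives $p_{\rm test}=p_{\rm data}$.*

**Findings:** The blindness to the Gaussian prior does not prevent the flow from learning the data distribution. By (4), training behaves like maximum likelihood with the prior $\rho_n$. The remaining error comes from testing with the wrong prior, and it can be removed without retraining.

**The reason for the power law.** Without BN, the prior charges a large feature $x$ the amount $x^2/2$. With BN, the total charge from the prior is constant. The large feature only increases $\log\sigma$ by about $\log|x|$, and all $n$ samples pay this amount. Precisely, we prove that

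$$\rho_n(x)\propto\exp\big(-n\,\mathbb E\log\sigma(x,X_2,\dots,X_n)\big),\qquad X_i\overset{\rm iid}\sim\rho_n, \tag{5}$$

where $\sigma(\cdot)$ is the batch standard deviation.

**What if the flow is linear?** A linear flow generally cannot reach $\mathcal M$. If BN used finite population variances, every linear flow that decorrelates the data would minimize the loss, by Hadamard's inequality. Any finite batch size removes this ambiguity for a large class of sources, including Laplace, logistic, and Student sources.

**Theorem 4** (proven in Appendix E). *Let $\mathbf v=A\mathbf s$ with $A$ invertible and $s_j=\sqrt{R_j}\,g_j$. Assume that all $R_j>0$ and $g_j\sim\varphi$ are independent, that $\mathbb E|\log R_j|<\infty$, and that at most one $R_j$ is constant. For every $n\ge2$, the map $f(\mathbf v)=W\mathbf v$ minimizes the loss among linear flows if and only if $WA$ is a permutation matrix times an invertible diagonal matrix.*

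**Discussions on the constant $\varepsilon$.** Replacing $\sigma_d^2$ by $\sigma_d^2+\varepsilon$ does not change the infimum of the loss, and the lower bound in (4) still holds for the new excess loss (Appendix E). Hence the features of nearly optimal flows remain close to $\mathcal M$.

• **Case 2: Arbitrary layers and an arbitrary prior follow BN.** We now let $G$ be any fixed continuous function on the compact set of standardized mini-batches. This includes any positive continuous prior, any smooth invertible layers, and further BN layers with $\varepsilon>0$.

**Theorem 5** (proven in Appendix C). *The loss has a minimizer in $\mathcal P_D$. Every minimizer is stationary, and every stationary $p$ satisfies, for some $C<\infty$ and almost all $\mathbf x$,*

$$C^{-1}\le p(\mathbf x)\prod_d(1+|x_d|)^n\le C.$$

Therefore $\mathbb E|x_d|^k<\infty$ for $k>0$ exactly when $k<n-1$. If the later layers are also trained, this conclusion applies at any joint minimizer that exists.

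## 4 Closed-form verification

We have not run numerical experiments. Two instances can be checked by hand.

• **Verification of Theorem 1.** For $n=2$, we have $\sigma=|x_1-x_2|/2$. A standard Cauchy variable satisfies $\mathbb E\log|x-X|=\frac12\log(1+x^2)$, which verifies (5). It gives $F=\log4\pi\approx2.531$, whereas $F(\varphi)\approx2.401$. A flow that perfectly Gaussianizes the data thus has an excess loss of $0.130$ nats per dimension.

• **Verification of Theorem 4.** For standard Cauchy sources, $\mathbf b^\top\mathbf s$ is Cauchy with scale $\|\mathbf b\|_1$. Let $B=WA$ have rows $\mathbf b_d$. For every $n$, the loss is $\sum_d\log\|\mathbf b_d\|_1-\log|\det B|$ up to a constant. Rotating two sources by $45^\circ$ therefore costs $\log2$.

## 5 Conclusions and discussion

In this paper, we have shown that a final BN operation replaces the Gaussian prior with a prior determined by the batch size. Equivalently, we have proven the sharp inequality $h(X)\le\mathbb E\log\sigma(X_1,\dots,X_n)+F(\rho_n)$, with its equality cases and stability. This family of inequalities joins the log-HLS inequality at $n=2$ to the Gaussian maximum-entropy theorem as $n\to\infty$.

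*Scope of the conclusions.* The cost per dimension is small for large batches, so the effect matters for small batches or high dimensions. We analyze the population loss, not the dynamics of training. Each dimension has its own statistics, as in [3, 4], and statistics shared across spatial positions are not covered. The constant $c_n$ is not explicit.

## A Overview

Appendix B collects basic estimates. Appendix C proves the lemmas for general $G$, which also settles Case 2. Appendix D proves the main results of Case 1. Appendix E treats linear flows and the constant $\varepsilon$.

## B Preliminary: entropy and the batch standard deviation

Write $\ell(x)=\log(1+|x|)$ and $\log_\pm t=\max(\pm\log t,0)$. For $p\in\mathcal P_1$, let $X,X',X_1,X_2,\dots$ be independent with density $p$, and set

$$H(p)=\int p\log_+p,\qquad \omega(\delta)=\sup_a\mathbb P(|X-a|\le\delta).$$

Positive constants $c,C$ may change between lines and may depend on $n$, except in Appendix D.3. We have

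$$n^2\sigma^2=\sum_{i<j}(x_i-x_j)^2,\qquad \frac{|x_1-x_2|}{n}\le\sigma\le\prod_i(1+|x_i|). \tag{6}$$

Young's inequality $ab\le a\log_+a+e^b$, with $a=p(x)$ and $b=\frac34\log(\delta/|x-x'|)$, gives

$$\mathbb E\log_+\frac{\delta}{|X-x'|}\le\frac43\int_{|x-x'|<\delta}p\log_+p+11\delta,\qquad \mathbb E\log_+\frac\delta{|X-X'|}\le\frac43\omega(\delta)H(p)+11\delta. \tag{7}$$

The second bound is the average of the first. Hence $\log\sigma$ is integrable for independent arguments with any densities in $\mathcal P_1$.

The marginals $p_d$ of $p\in\mathcal P_D$ lie in $\mathcal P_1$. Indeed, their logarithmic moments bound their entropies above, and $\sum_dh(p_d)\ge h(p)$. With $I(p)=\sum_dh(p_d)-h(p)\ge0$,

$$F(p)=\sum_dF(p_d)-I(p),\qquad \mathrm{KL}\Big(p\,\Big\|\prod_dq_d\Big)=I(p)+\sum_d\mathrm{KL}(p_d\|q_d). \tag{8}$$

The loss is invariant under shifts and positive rescalings of each dimension. We also use two published results.

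*Log-HLS inequality* [11, 12]. For $p\in\mathcal P_1$, with equality for Cauchy densities,

$$\Lambda(p):=\mathbb E\log|X-X'|-h(p)\ge-\log2\pi. \tag{9}$$

*Rearrangement inequality* [19]. For finitely many nonnegative integrable functions $f_j$ on $\mathbb R$ and linear forms $L_j$ on $\mathbb R^n$, we have $\int\prod_jf_j(L_jx)\,dx\le\int\prod_jf_j^*(L_jx)\,dx$. Here $f_j^*$ is the symmetric decreasing rearrangement.

## C Proofs of Lemmas 1, 2, 3, and Theorem 5

*Proof of Lemma 1.* A change of variables gives $\mathbb E\log|\det\nabla f|=h(p)-h(p_{\rm data})$. Since $\sum_iy_d^{(i)}=0$ and $\sum_i(y_d^{(i)})^2=n$, the Gaussian prior gives

$$G=\sum_d\Big[\tfrac12(\gamma_d^2+\beta_d^2)-\log|\gamma_d|+\tfrac12\log2\pi\Big].$$

This is the blindness proven in [4], and the minimizers can be read off. ∎

**Lemma 2.** *Every minimizer is stationary. If $p$ is stationary, then $\log p+n\sum_d\ell(x_d)$ has a bounded continuous version. In Case 1 with $D=1$, this function has a limit as $|x|\to\infty$.*

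*Proof.* Suppose that a minimizer $p$ vanishes on a bounded set of positive measure, and let $q$ be uniform on that set. Passing to $(1-t)p+tq$ increases the entropy by $t\log(1/t)+O(t)$. The other terms are polynomials in $t$, so the loss decreases, which is impossible. Thus $p>0$ almost everywhere, and $p$ is stationary.

For a stationary $p$, differentiation along $(1+t\eta)p$ gives, almost everywhere,

$$\log p(\mathbf x)=\mathrm{const}-n\sum_d\psi_d(x_d)-\sum_i\mathbb E[G(\mathbf Y)\mid\mathbf x^{(i)}=\mathbf x], \tag{10}$$

where $\psi_d(x)=\mathbb E\log\sigma(x,X_2,\dots,X_n)$ with $X_i\sim p_d$. The last sum is bounded, and it is continuous by dominated convergence. By (6) and $1+|x|\le(1+|X_2|)(1+|x-X_2|)$,

$$|\log\sigma(x,X_2,\dots,X_n)-\ell(x)|\le C+\sum_{i\ge2}\ell(X_i)+\log_-|x-X_2|.$$

By (7), the right side is uniformly integrable over $x\in\mathbb R$. Hence $\psi_d-\ell$ is bounded and continuous, and it tends to $\log(\sqrt{n-1}/n)$ as $|x|\to\infty$. ∎

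Call $p\in\mathcal P_1$ *normalized* if $\omega(1)=\mathbb P(|X|\le1)=\frac12$. A shift and a rescaling always achieve this, because $\omega$ is continuous and its defining supremum is attained.

**Lemma 3.** *(a) Every normalized $p\in\mathcal P_1$ satisfies $F(p)\le C-c\,(H(p)+\mathbb E\ell(X))$.*

*(b) Every minimizing sequence $p^k\in\mathcal P_D$ with normalized marginals has a subsequence with $\mathrm{KL}(p^k\|p)\to0$ for some minimizer $p$.*

*Proof.* (a) Let $T(x)=\int_0^x(1+|t|)^{-1/2}dt$. For $|x'|\le|x|$, concavity on $[0,\infty)$ and oddness give

$$\frac{T(x)-T(x')}{x-x'}\le\frac{2T(x)}x\le4(1+|x|)^{-1/2}.$$

Applying (9) to $T(X)$ yields

$$-\log2\pi\le\Lambda(p)+\log4-\tfrac12\mathbb E(\ell(X)-\ell(X'))_+.$$

The last expectation is at least $\frac12(\mathbb E\ell-\log2)$, so $\mathbb E\ell\le4\Lambda(p)+C$.

Next, splitting at $p=(1+|x|)^{-4}$ and using $p\log_-p\le\sqrt p$ gives $\int p\log_-p\le4\mathbb E\ell+2$. By (7), $\mathbb E\log_-|X-X'|\le\frac23H(p)+11$. Thus $\Lambda(p)\ge\frac13H(p)-4\mathbb E\ell-13$. Together these bounds give $H(p)+\mathbb E\ell\le55\Lambda(p)+C$. Finally, $F\le\log n-\Lambda$ by (6).

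(b) By (a), (8), and the boundedness of $G$, the loss is bounded below. For the same reasons, $H(p_d^k)$, $\mathbb E_{p^k}\ell(x_d)$, and $I(p^k)$ are bounded. Let $r(\mathbf x)=\prod_d\frac14(1+|x_d|)^{-3/2}$. Then $\mathrm{KL}(p^k\|r)$ is bounded, and a subsequence converges weakly to some $p\in\mathcal P_D$.

Choose a continuous compactly supported $\chi:\mathbb R\to[0,1]$ with $\int\chi p_d>\frac34$ for all $d$. By (6), the continuous function

$$\Psi(x_1,\dots,x_n)=\log_+\sigma-\ell(x_1)\chi(x_2)-\ell(x_2)\chi(x_1)$$

is bounded below. Let $\Psi_d$ be its value on the $d$-th dimension of the mini-batch. Up to a constant, the loss of $p^k$ equals

$$\mathrm{KL}(p^k\|r)+\sum_d\Big[\mathbb E\Psi_d+\big(2\mathbb E\chi(x_d)-\tfrac32\big)\mathbb E\ell(x_d)-\mathbb E\log_-\sigma_d\Big]+\mathbb EG. \tag{11}$$

The term $\mathbb EG$ converges, because $G(\mathbf Y)$ is bounded and almost everywhere continuous. Since $H(p_d^k)$ is bounded, $\omega(\delta)\to0$ uniformly in $k$. Thus $\log_-\sigma_d$ is uniformly integrable by (6) and (7), and its expectation converges too.

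The other terms in (11) are lower semicontinuous along the subsequence. Hence $p$ is a minimizer, and each of these terms must converge to its value at $p$. In particular, $\mathrm{KL}(p^k\|r)$ and $\mathbb E\ell(x_d)$ converge. By Lemma 2, $\log(r/p)$ is $(n-\frac32)\sum_d\ell(x_d)$ plus a bounded continuous function. Therefore

$$\mathrm{KL}(p^k\|p)=\mathrm{KL}(p^k\|r)+\mathbb E_{p^k}\log(r/p)\to0.\qquad∎$$

Theorem 5 follows from Lemma 3(b) and Lemma 2.

## D Proofs of Theorems 1, 2, 3, and Corollary 1

### D.1 Proof of Theorem 1: uniqueness of the prior

A maximizer exists and is stationary by Theorem 5. Since $G$ is constant, (10) shows that a stationary density is a product of one-dimensional solutions of (5). By (8), it suffices to treat $D=1$. Let $\rho\propto e^{-n\psi}$ be stationary, and let $X_i\sim\rho$.

***Step 1: a balance identity.*** Define the random probability measure

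$$\nu=\sum_{i<j}w_{ij}\,\mathrm{Unif}[X_i,X_j],\qquad w_{ij}=\frac{(X_i-X_j)^2}{n^2\sigma^2},$$

where $[X_i,X_j]$ is the interval between the two points. We claim that

$$\mathbb E\nu=\rho(x)\,dx. \tag{12}$$

Let $n\ge3$. By (6),

$$|\partial_1\log\sigma(x,X_2,\dots,X_n)|\le\sigma^{-1}\le C|X_2-x|^{-1/2}|X_3-x|^{-1/2}.$$

Since $\rho\le C(1+|x|)^{-n}$, the right side is bounded in $L^{3/2}$ uniformly in $x$, and its mean is at most $C/(1+|x|)$. Hence $\rho\in C^1$ and $|\rho'/\rho|\le C/(1+|x|)$. For $\xi\in C_c^\infty$, integration by parts and exchangeability give

$$\int\xi'\rho=\mathbb E\sum_i\xi(X_i)\,\partial_i\log\sigma=\mathbb E\sum_{i<j}w_{ij}\frac{\xi(X_i)-\xi(X_j)}{X_i-X_j}=\mathbb E\int\xi'\,d\nu.$$

For $n=2$, the same identity follows from the weak derivative $\psi'(x)=\mathrm{p.v.}\int\rho(x')/(x-x')\,dx'\in L^2$. In both cases, the finite signed measure $\rho\,dx-\mathbb E\nu$ has zero derivative. It therefore vanishes.

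***Step 2: transport.*** For $p\in\mathcal P_1$, let $T$ be the increasing map carrying $\rho$ to $p$, and let $g=\log T'$. Differentiating the distribution functions gives $p(T)T'=\rho$ almost everywhere. Thus $g\in L^1(\rho)$ and $h(p)-h(\rho)=\int g\rho$. Since $T(b)-T(a)\ge\int_a^bT'$ for $a<b$,

$$\frac{\sigma(TX_1,\dots,TX_n)^2}{\sigma(X_1,\dots,X_n)^2}=\sum_{i<j}w_{ij}\Big(\frac{TX_i-TX_j}{X_i-X_j}\Big)^2\ge\Big(\int e^g\,d\nu\Big)^2.$$

By (12) and Jensen's inequality,

$$F(\rho)-F(p)\ge\mathbb E\Big[\log\int e^g\,d\nu-\int g\,d\nu\Big]\ge0. \tag{13}$$

If $F(p)=F(\rho)$, then almost surely $T$ has constant derivative and no singular part on $[\min_iX_i,\max_iX_i]$. These intervals exhaust $\mathbb R$, so $T$ is affine. This proves the equivalence.

***Step 3: shape.*** The set $\{\sigma\le t\}$ is a countable intersection of slabs $\{|\mathbf a^\top x|\le\sqrt n\,t\}$, over unit vectors $\mathbf a\perp\mathbf 1$. The rearrangement inequality and a limit give $\mathbb P_\rho(\sigma\le t)\le\mathbb P_{\rho^*}(\sigma\le t)$. Rearrangement preserves entropy and does not increase $\mathbb E\ell$. Hence $\rho^*$ is also a maximizer, and we take $\rho_n=\rho^*$. Its tail limit follows from Lemma 2. For $n=2$, we have $F=\log2-\Lambda$, so $\rho_2$ is Cauchy by (9). ∎

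### D.2 Proof of Theorem 2: the excess loss

By (8), $\Delta(p)=I(p)+\sum_d\Delta(p_d)$ and $K(p)=I(p)+\sum_dK(p_d)$. We may therefore take $D=1$. Both quantities are invariant under shifts and rescalings. Write $\rho=\rho_n$, $p=(1+\eta)\rho$, and $\kappa=\mathrm{KL}(p\|\rho)$.

***Step 1: global bounds.*** Lemma 2 gives $\kappa=-h(p)+n\mathbb E_p\ell+O(1)$. Hence $\Delta\le\kappa+C$ by (6), and $K\le C(1+\Delta)$ by Lemma 3(a).

***Step 2: a local expansion.*** Let $B_k(\eta_1,\dots,\eta_k)=\mathbb E_\rho[\log\sigma\prod_{i\le k}\eta_i(X_i)]$. By (5), $nB_1(\eta)=-\int(p-\rho)\log\rho$. Expanding $p^{\otimes n}$ gives

$$\Delta(p)=\kappa+\sum_{k=2}^n\binom nkB_k(\eta,\dots,\eta). \tag{14}$$

Put $w_a(x)=1+\ell(x)+\log_-|x-a|$ and $\|\eta\|_*=\sup_a\int|\eta|w_a\rho$. By (6), $|B_k|\le C\prod_i\|\eta_i\|_*$ for $k\ge2$. Also, $\sup_a\int e^{3w_a/4}\rho<\infty$.

Split $\eta=u+\tilde u$, where $u=\eta\mathbf 1_{\{\eta\le1\}}$. We have $\kappa=\int J(\eta)\rho$ with $J(t)=(1+t)\log(1+t)-t$. Here $J(t)\ge t^2/3$ on $[-1,1]$, and $J(t)\ge ct(1+\log t)$ for $t>1$. Thus $\|u\|_*\le C\|u\|_{L^2(\rho)}\le C\sqrt\kappa$. For $\kappa\le1$, the inequalities of Young and Hölder give

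$$\tfrac14\int\tilde uw_a\rho\le\int_{\eta>1}\big(\eta\log\eta+e^{w_a/4}\big)\rho\le C\kappa+C\,\mathbb P_\rho(\eta>1)^{2/3}\le C\kappa^{2/3}.$$

Consequently,

$$\Delta(p)=\kappa+\tbinom n2B_2(u,u)+O(\kappa^{7/6}). \tag{15}$$

Together with Step 1, this gives $\Delta\le C\kappa$ for all $p$. The upper bound in (4) follows by invariance.

***Step 3: nondegeneracy.*** For mean-zero $u\in L^2(\rho)$, define

$$Q(u)=\tfrac12\|u\|_{L^2(\rho)}^2+\tbinom n2B_2(u,u),\qquad \xi(x)=-\frac1{\rho(x)}\int_{-\infty}^xu\rho.$$

First let $u$ be continuous with compact support. The increasing map from $\rho$ to $(1+tu)\rho$ is $T_t=x+t\xi+o(t)$. Uniformly in $x$,

$$\log T_t'=-t(u+\xi\rho'/\rho)+o(t)=t\xi'+o(t).$$

Comparing the terms of order $t^2$ in (13) and (14) gives $Q(u)\ge\frac12\mathbb E\,\mathrm{Var}_\nu(\xi')$.

This extends to every mean-zero $u\in L^2(\rho)$ by density and Fatou's lemma. Indeed, $\xi'$ converges in $L^2_{\rm loc}$, and each $\nu$ has a bounded density with compact support. Therefore $Q(u)\le0$ forces $\xi$ to be affine. In that case $u$ lies in the span of the two scores $\rho'/\rho$ and $(x\rho)'/\rho$. Both scores are bounded by Appendix D.1.

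***Step 4: the lower bound.*** Suppose that $K(p^k)>0$ and $\Delta(p^k)/K(p^k)\to0$. Step 1 implies $\Delta(p^k)\to0$. By Lemma 3(b) and Theorem 1, we may assume $\mathrm{KL}(p^k\|\rho)\to0$.

Minimize this divergence over a compact neighborhood of the identity among shifts and rescalings of $\rho$. By Pinsker's inequality, the minimizers tend to the identity, so they are eventually interior. Apply their inverses to $p^k$. The first-order conditions then make $\eta_k$ orthogonal to both scores. We still have $\kappa_k\to0$ and $\Delta(p^k)/\kappa_k\to0$.

Along a subsequence, $u_k/\sqrt{\kappa_k}$ converges weakly in $L^2(\rho)$ to some $u_*$. Since $\|\tilde u_k\|_*=o(\sqrt{\kappa_k})$, the limit is orthogonal to constants and to both scores. The form $B_2$ has a kernel in $L^2(\rho\otimes\rho)$, so (15) gives

$$\tbinom n2B_2(u_*,u_*)=-1.$$

For bounded mean-zero $w$, the variational formula for KL gives $\sqrt{\kappa_k}\int w\eta_k\rho\le\kappa_k+\log\int e^{\sqrt{\kappa_k}w}\rho$. Dividing by $\kappa_k$ and passing to the limit yields $\langle w,u_*\rangle\le1+\frac12\|w\|^2$. Letting $w\to u_*$ gives $\frac12\|u_*\|^2\le1$. Hence $Q(u_*)\le0$, and Step 3 forces $u_*=0$. This contradicts the last display. ∎

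### D.3 Proof of Theorem 3: large batches

Constants in this subsection do not depend on $n$, and each bound holds for all sufficiently large $n$. Let $\rho$ be a rescaling of $\rho_n$. Let $m$ and $s^2$ be the batch mean and variance of the $k=n-1$ samples $X_2,\dots,X_n$. Since $\sigma^2=\frac{n-1}{n^2}[(x-m)^2+ns^2]$, (5) reads

$$\rho=\frac{e^{-V}}Z,\qquad V(x)=\frac n2\,\mathbb E\log\Big(1+\frac{(x-m)^2}{ns^2}\Big).$$

***Step 1: negative moments.*** Form $N=\lfloor k/2\rfloor$ disjoint pairs of samples. Then $s^2$ is at least one sixth of the geometric mean of their squared differences. For $N\ge4j$, independence and Jensen's inequality give

$$\mathbb Es^{-2j}\le6^j\big(\mathbb E|X-X'|^{-1/2}\big)^{4j}\le6^j(1+4\|\rho\|_\infty)^{4j}. \tag{16}$$

We may thus choose the scale so that $\mathbb Es^{-2}=1$. The second derivative of $\frac n2\log(ns^2+(x-m)^2)$ is at most $s^{-2}$. Hence $V-x^2/2$ is concave and even, and $Z\ge\sqrt{2\pi}e^{-V(0)}$. This gives $\|\rho\|_\infty=\rho(0)\le1$, so (16) is uniform in $n$.

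***Step 2: positive moments.*** Put $\tau=m^2/s^2$. Symmetry of the signs gives $\mathbb E\frac\tau{1+\tau}=\frac1k$, so $\mathbb E[\tau;\tau\le36k]\le37$.

If $\tau>t^2k$ with $t\ge6$, then $|X_i-m|\le\sqrt k\,s<|m|/t$ for all $i$. Every ratio $X_i/X_2$ then lies in $[\frac{t-1}{t+1},\frac{t+1}{t-1}]$. Symmetry and monotonicity give $\rho(x)\le1/(2|x|)$, so conditioning on $X_2$ yields

$$\mathbb P(\tau>t^2k)\le\Big(\log\frac{t+1}{t-1}\Big)^{k-1}\le(3/t)^{k-1}.$$

Thus $\mathbb E\tau\le C$, $V(0)\le\frac12\mathbb E\tau\le C$, and $Z\ge c$.

By (16) and the Paley–Zygmund inequality, $\mathbb P(s^2\le2)\ge c$. By Markov's inequality for $\tau$, the event $\{s^2\le2,\ |m|\le C\}$ also has probability bounded below. Therefore

$$\rho(x)\le C\Big(1+\frac{(|x|-C)_+^2}{2n}\Big)^{-cn}.$$

The right side decreases with $n$, so every fixed moment of $\rho$ is bounded.

***Step 3: a comparison principle.*** Let $p,q$ be densities whose fixed moments are bounded as $n\to\infty$. Suppose that $\log(p/q)=\mathrm{const}+O(\delta(1+x^8))$. The constant is $O(\delta)$, because $\mathbb E_q\log(p/q)\le0\le\mathbb E_p\log(p/q)$. Since $|p-q|\le(p+q)|\log(p/q)|$, the moments differ by $O(\delta)$, and

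$$\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)=\int(p-q)\log(p/q)=O(\delta^2).$$

***Step 4: expansion.*** Terms odd in $m$ have mean zero. Expanding the logarithm once gives $V=\mathrm{const}+x^2/2+O((1+x^4)/n)$. By Step 3, $\rho$ has variance $1+O(1/n)$ and fourth moment $3+O(1/n)$.

Let $\zeta=s^2/\mathbb Es^2-1$. It is a centered i.i.d. average plus a term of size $O(1/n)$ in every fixed $L^q$. Hence $\mathbb E\zeta^3=O(n^{-2})$ and $\mathbb E\zeta^8=O(n^{-4})$. The formula for the variance of a sample variance gives $\mathbb E\zeta^2=2/n+O(n^{-2})$.

Expand $(1+\zeta)^{-j}$ to third order. The remainder is at most $C\zeta^4(1+(1+\zeta)^{-j-4})$, whose mean is $O(n^{-2})$ by (16). Thus

$$\mathbb Es^{-2j}=(\mathbb Es^2)^{-j}\big(1+j(j+1)/n+O(n^{-2})\big).$$

Since $\mathbb Es^{-2}=1$, we obtain $\mathbb Es^{-4}=1+2/n+O(n^{-2})$ and $\mathbb Es^{-6}=1+O(1/n)$. Also, $\mathbb E[m^{2i}s^{-2j}]=O(n^{-i})$ by Cauchy–Schwarz. Expanding the logarithm to third order now gives, with $a=1-\frac3n\mathbb E[m^2s^{-4}]=1+O(n^{-2})$,

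$$\begin{aligned}V(x)&=\mathrm{const}+\frac{ax^2}2-\frac{1+2/n}{4n}x^4+\frac{x^6}{6n^2}+O\Big(\frac{1+x^8}{n^3}\Big)\\&=\mathrm{const}+\frac{n-2}2\log\Big(1+\frac{ax^2}{n-2}\Big)+O\Big(\frac{1+x^8}{n^3}\Big).\end{aligned}$$

The last expression compares $\rho$ with a Student density with $n-3$ degrees of freedom. By Step 3, their variances differ by $O(n^{-3})$. Scaling both to unit variance therefore gives $\log(\rho_n/t_{n-3})=O((1+x^8)/n^3)$, and $\mathrm{KL}(\rho_n\|t_{n-3})=O(n^{-6})$.

Finally, expanding $t_{n-3}\propto(1+x^2/(n-5))^{-(n-2)/2}$ gives

$$\lambda:=\log\frac{\rho_n}\varphi=\frac{x^4-6x^2+3}{4n}+O\Big(\frac{1+x^8}{n^2}\Big). \tag{17}$$

The additive constant is fixed by $\mathbb E_\varphi\lambda=-\mathrm{KL}(\varphi\|\rho_n)=O(n^{-2})$. We have $\mathrm{KL}(\rho_n\|\varphi)=\mathbb E_\varphi[\lambda e^\lambda-e^\lambda+1]$ and $\mathrm{KL}(\varphi\|\rho_n)=\mathbb E_\varphi[e^\lambda-1-\lambda]$. Both integrands are within $|\lambda|^3(1+e^\lambda)$ of $\lambda^2/2$. Since $\mathbb E_\varphi(x^4-6x^2+3)^2=24$, both divergences equal $3/(4n^2)+O(n^{-3})$. ∎

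### D.4 Proof of Corollary 1

KL divergence and total variation are invariant under $f$ and under shifts and rescalings. Items 1 and 3 therefore follow from Theorems 1 and 3 and additivity over dimensions.

For item 2, put $L=\sum_d\lambda(x_d)$. The total variation distance is $\mathbb P_{\rho_n^{\otimes D}}(L>0)-\mathbb P_{\varphi^{\otimes D}}(L>0)$. By (17) and the lines after it, each summand has mean $\pm\frac3{4n^2}(1+o(1))$ under the two laws. Its variance is $\frac3{2n^2}(1+o(1))$, and its third absolute moment is $O(n^{-3})$.

For $0<\theta<\infty$, Lyapunov's theorem shows that $L$ converges in law to $N(\pm3\theta/4,\,3\theta/2)$, which gives the stated limit. Pinsker's inequality handles $\theta=0$, and Chebyshev's inequality handles $\theta=\infty$. ∎

## E Proofs of the discussions

### E.1 Proof of Theorem 4: linear flows

Let $B=WA$. Up to a constant, the loss is $\sum_d\mathbb E\log\sigma(\mathbf b_d^\top\mathbf s)-\log|\det B|$, and we may take all rows $\mathbf b_d$ to be unit vectors.

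Let $P=I-\frac1n\mathbf 1\mathbf 1^\top$, and let $\mathbf g\sim N(0,I_n)$ be independent of the variables $R_j^{(i)}$. Given these variables, the $n$ values of $\mathbf b^\top\mathbf s$ are Gaussian with diagonal covariance $M$, where $M_{ii}=\sum_jb_j^2R_j^{(i)}$. The matrices $M^{1/2}PM^{1/2}$ and $PMP$ have the same eigenvalues. Hence

$$\sigma(\mathbf b^\top\mathbf s)^2\overset{\rm law}=\sum_jb_j^2S_j,\qquad S_j=\frac1n\sum_iR_j^{(i)}(P\mathbf g)_i^2.$$

Each $\log S_j$ is integrable, and we rescale the sources so that $\mathbb E\log S_j=0$. By concavity, $\mathbb E\log\sum_jb_j^2S_j\ge0$. By Hadamard's inequality, $|\det B|\le1$. Signed permutation matrices attain equality in both bounds.

Conversely, equality requires $S_j=S_l$ almost surely whenever some row has $b_jb_l\ne0$ with $j\ne l$. Given $\mathbf g$, these two variables are independent, so both are constant. Then $R_j$ and $R_l$ are both constant, which is excluded. Thus every row of the invertible matrix $B$ has exactly one nonzero entry. ∎

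### E.2 Proof of the discussion on $\varepsilon$

Let $r_d=\gamma_d^2\sigma_d^2/(\sigma_d^2+\varepsilon)$. The computation in Lemma 1 gives

$$\mathrm{Loss}=h(p_{\rm data})+\frac D2\log(2\pi e)-F(p)+\frac12\sum_d\mathbb E\big[r_d-1-\log r_d+\beta_d^2\big].$$

The last sum is nonnegative. For $\gamma_d=1$ and $\beta_d=0$, it tends to zero by dominated convergence when $f$ is multiplied by a factor tending to infinity, while $F$ is unchanged. Hence the infimum is the same as for $\varepsilon=0$, and the excess loss is at least $\Delta(p)\ge c_nK(p)$. ∎
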